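# Approximation algorithms for quantum minimum satisfiability and transverse vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In quantum MINSAT a literal is a two-outcome measurement of one particle, a clause is a disjunction of literals, and one seeks a state that minimizes the expected weight of the satisfied clauses. The problem is QMA-hard. We give a deterministic classical algorithm with performance guarantee 2 for clauses of any width, provided that each literal is false on a one-dimensional subspace, as is the case for qubits. For arbitrary literals on particles of fixed dimension $d$, the guarantee is $d+\varepsilon$. We also improve the guarantee for transverse vertex cover from $2+\sqrt2$ to $2+\varepsilon$. Under the Unique Games Conjecture, beating any of the constants $2$, $d$ and $2$ is NP-hard. Finally, when each clause is false on one explicitly given entangled state, a tensor product of clause-sized blocks comes within a factor 2 of the optimum, and a randomized algorithm achieves a factor 32 in the real-number model.

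*Keywords:* Approximation algorithms; Local Hamiltonians; Vertex cover

## 1. Introduction

The minimum satisfiability problem (MINSAT) asks for a truth assignment that satisfies as few clauses of a CNF formula as possible. Kohli et al. [13] introduced it and gave a deterministic algorithm whose guarantee is the clause width, and a randomized one with guarantee 2. Marathe and Ravi [15] proved that MINSAT and minimum vertex cover are equally hard to approximate, which gives a deterministic guarantee of 2 for every width. Better ratios are known for bounded width [1,2]. For unbounded width, beating 2 is NP-hard under the Unique Games Conjecture (UGC) [11,15]. A proof of that conjecture was recently announced [16].

The quantum counterpart of such a problem is to approximate the least eigenvalue of a sum of noncommuting constraints. Known results give additive errors that depend on the interaction graph [3], or ratios for maximization problems of bounded locality [6,18]. The closest earlier work is that of Parekh, Rayudu and Thompson [17], who turned to vertex cover in search of a QMA-hard problem whose approximability can be determined exactly. They defined transverse vertex cover (TVC), proved it StoqMA-hard, and obtained a guarantee of $2+\sqrt2$. Their open questions include finding a natural QMA-hard generalization of vertex cover, and obtaining an algorithm for TVC that is optimal under the UGC.

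We provide both. The equivalence of Marathe and Ravi suggests quantizing MINSAT in place of vertex cover. The resulting problem, Q-MINSAT, is QMA-hard, yet we show that on qubits it has a deterministic classical 2-approximation, whatever the widths, weights and numbers of occurrences. The same holds in any dimension if each literal is false on a one-dimensional subspace. With arbitrary literals in fixed dimension $d$ we obtain $d+\varepsilon$. A separate argument gives $2+\varepsilon$ for TVC. Under the UGC, the constants $2$, $d$ and $2$ are optimal unless P = NP.

For Q-MINSAT there are two sources of loss. Passing from entangled states to product states may cost a factor 2, and approximating the best product state costs a factor 2. We avoid multiplying these losses by working with a *diluted* formula, in which each literal is tested only with probability $1/2$. Its optimum over product states is a lower bound on the quantum optimum, and a relaxation of it can be rounded to a solution of the undiluted formula within a factor 2.

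We also treat the clauses of Bravyi's quantum SAT [4], each of which is false on one explicitly given, possibly entangled, state. Here we prove that a tensor product of blocks comes within a factor 2 of the optimum. Our algorithm for this case is randomized, uses real arithmetic and has the weaker guarantee 32. Neither constant depends on the width or the dimension.

Section 2 contains the definitions. Section 3 contains the algorithms and the lower bounds.

## 2. Definitions and preliminaries

**Quantum minimum satisfiability (Q-MINSAT).**

*Instance:* A set $V$ of $n$ particles, each with a finite-dimensional state space, and $m$ clauses. Clause $j$ has a weight $w_j>0$, a nonempty support $S_j\subseteq V$, and an orthogonal projector $P_{jv}\neq 0,I$ on each particle $v\in S_j$.

*Required:* Find a state of minimum energy (expectation) for
$$H=\sum_j w_j(I-P_j),\qquad P_j=\bigotimes_{v\in S_j}P_{jv}.$$

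The literal $(j,v)$ is false on the range of $P_{jv}$, so $\langle I-P_j\rangle$ is the probability that clause $j$ is satisfied. The *rank* of the literal is the rank of $P_{jv}$. On qubits every literal has rank one, and the diagonal instances are those of weighted MINSAT.

We write $OPT=OPT(H)$ for the least eigenvalue of $H$, and $W=\sum_jw_j$. Input numbers have rational real and imaginary parts, and every particle occurs in a clause. A *heuristic* is a deterministic classical polynomial time algorithm. It has *performance guarantee* $\rho$ if it outputs a state of energy at most $\rho\,OPT$. Our heuristics output product states, whose energy is easy to compute, so they also estimate $OPT$.

For a state $x$ of particle $v$, let $q_{jv}(x)$ be the expectation of $I-P_{jv}$ in $x$. For a product state $x=\bigotimes_v x_v$ and $R\ge1$, define the *diluted cost*
$$\mathrm{cost}_R(x)=\sum_jw_j\Big(1-\prod_{v\in S_j}\big(1-q_{jv}(x_v)/R\big)\Big).$$
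It is nonincreasing in $R$, and $\mathrm{cost}_1$ is the energy.

**Observation 2.1.** *A product state of energy zero can be found in polynomial time if $OPT=0$. Otherwise $OPT\ge2^{-p}$, where $p$ is polynomial in the input size.*

Indeed, $H\succeq\sum_{j:v\in S_j}w_j(I-P_{jv})$ for every $v$. If all these one-particle matrices are singular, take a product of null vectors. Otherwise one of them is a positive definite matrix with rational entries.

We also use the following form of the Cauchy–Schwarz inequality.

**Fact 2.2.** *If $Z$ is positive definite, then $|x\rangle\langle x|\preceq\langle x|Z^{-1}|x\rangle\,Z$.*

## 3. Approximability of Q-MINSAT and TVC

### 3.1. A heuristic for literals of rank one

The lower bound is a Gershgorin-type estimate, with product states in place of a basis. It holds for literals of every rank.

**Lemma 3.1.** *There is a product state $x$, with each $x_v$ in the range of some $P_{jv}$, such that $\mathrm{cost}_2(x)\le OPT$.*

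**Proof.** Put $G=\sum_jw_jP_j$, so that $OPT=W-\|G\|$. Let $X$ be the compact set of unit product vectors in which each $x_v$ lies in the range of some $P_{jv}$ or is orthogonal to all these ranges. Let
$$\Lambda=\max_{x\in X}\sum_jw_j\|P_jx\|.$$
For $x\in X$, the vector $P_jx$ is $\|P_jx\|$ times a member of $X$. By induction, $G^Nx$ is a combination of members of $X$ with nonnegative coefficients of sum at most $\Lambda^N$. Thus $\|G^Nx\|\le\Lambda^N$. Since $X$ spans the whole space, some $x\in X$ overlaps a top eigenvector of $G$. Letting $N\to\infty$ gives $\|G\|\le\Lambda$.

Let $x$ attain $\Lambda$. Replacing a factor orthogonal to all the ranges by one inside a range decreases no $\|P_jx\|$, so we may assume that $x$ has the required form. Finally,
$$\|P_jx\|=\prod_{v\in S_j}\sqrt{1-q_{jv}(x_v)}\le\prod_{v\in S_j}\big(1-q_{jv}(x_v)/2\big),$$
and so $\mathrm{cost}_2(x)\le W-\Lambda\le OPT$. □

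**Definition 3.2.** Let $C$ be a finite set of pure states of particle $v$. A probability distribution $\nu$ on $C$ is *$R$-balanced for $C$* if, for every clause $j$ containing $v$,
$$\max_{c\in C}q_{jv}(c)\le R\;\mathbb E_{c\sim\nu}\,q_{jv}(c).$$

**Lemma 3.3.** *If all literals have rank one, a 2-balanced distribution for any nonempty $C$ can be found in polynomial time.*

**Proof.** Regard the members of $C$ as rank-one projectors. Choose $\nu$ to minimize the Frobenius norm of $\tau=\mathbb E_\nu c$. This convex quadratic program can be solved exactly in polynomial time [14]. Optimality gives $\operatorname{tr}(c\tau)\ge\operatorname{tr}\tau^2$ for all $c\in C$. Hence, with $P=P_{jv}$,
$$\begin{aligned}
q_{jv}(c)&=\tfrac12\|P-c\|_F^2\le\|P-\tau\|_F^2+\|\tau-c\|_F^2\\
&=2-2\operatorname{tr}(P\tau)+2\operatorname{tr}\tau^2-2\operatorname{tr}(c\tau)\le2q_{jv}(\tau).\qquad\square
\end{aligned}$$

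Fix $R\ge 1$ and a finite set $C_v$ of candidate states for each particle. For nonnegative measures $\mu_v$ on the sets $C_v$, define
$$L_j(\mu)=\mathbb E_\theta\max_{v\in S_j}\mu_v\{c:q_{jv}(c)/R>\theta_v\},\qquad L(\mu)=\sum_jw_jL_j(\mu),$$
where the $\theta_v$ are independent and uniform on $[0,1]$. This is the usual linear relaxation of MINSAT [2], averaged over random thresholds. If each $\mu_v$ is a unit mass at $x_v$, then $L(\mu)=\mathrm{cost}_R(x)$.

The next lemma shows that removing a balanced layer from $\mu$ lowers $L$ by at least $1/R$ times the *undiluted* cost of the layer. The replacement argument in its proof is of the kind used by Fan and Lorentz [5].

**Lemma 3.4.** *Suppose that $\mu_v=\mu'_v+\alpha\nu_v$ for every $v$, where $\alpha>0$, $\mu'_v\ge0$, and $\nu_v$ is $R$-balanced for the support of $\mu_v$. Fix a clause $j$ and put $a_v=\mathbb E_{\nu_v}q_{jv}$. Then*
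$$L_j(\mu)\ge L_j(\mu')+\frac\alpha R\Big(1-\prod_{v\in S_j}(1-a_v)\Big).$$

**Proof.** Let $Y_v(\theta)$ and $N_v(\theta)$ be the masses of $\{c:q_{jv}(c)/R>\theta\}$ under $\mu'_v$ and $\nu_v$. Both functions are nonincreasing. By balance, both vanish for $\theta\ge a_v$. Let $\chi_v$ be the indicator of $[0,a_v)$. Since $\int_0^1N_v=a_v/R$, the integral of $N_v-\chi_v/R$ over any initial segment of $[0,1]$ is nonnegative.

For any constant $z\ge0$, convexity gives
$$\max(z,Y_v+\alpha N_v)\ge\max\Big(z,Y_v+\frac{\alpha\chi_v}R\Big)+\alpha\Big(N_v-\frac{\chi_v}R\Big)\mathbf 1\Big[Y_v+\frac{\alpha\chi_v}R>z\Big].$$
The last indicator selects an initial segment, so the last term has nonnegative integral. Apply this to one particle at a time, holding the other thresholds fixed. We obtain
$$L_j(\mu)\ge\mathbb E\max_{v\in S_j}\Big(Y_v(\theta_v)+\frac\alpha R\chi_v(\theta_v)\Big).$$
Because $Y_v$ vanishes wherever $\chi_v$ does, this maximum equals $\max_vY_v(\theta_v)+\frac\alpha R\max_v\chi_v(\theta_v)$. Taking expectations proves the lemma. □

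The heuristic is given in Fig. 1.

> **Heuristic-Q-MINSAT** (with parameter $R$ and candidate sets $C_v$)
>
> *Step 1.* Find probability distributions $\mu_v$ on $C_v$ that minimize $L$.
>
> *Step 2.* Repeat the following until $\mu=0$. For each $v$, find an $R$-balanced distribution $\nu_v$ for the support of $\mu_v$. Take the largest $\alpha$ with $\mu_v\ge\alpha\nu_v$ for all $v$. Record the layer $(\nu_v)_{v\in V}$, and subtract $\alpha\nu_v$ from each $\mu_v$.
>
> *Step 3.* Select the layer for which independent choices $x_v\sim\nu_v$ give the least expected energy.
>
> *Step 4.* Fix the $x_v$ one at a time without increasing the conditional expected energy, and output $\bigotimes_vx_v$.

Fig. 1. The heuristic for Q-MINSAT.

**Lemma 3.5.** *If $R$-balanced distributions can be found in polynomial time, then Heuristic-Q-MINSAT runs in polynomial time. Its output has energy at most $R\,\mathrm{cost}_R(x)$ for every $x\in\prod_vC_v$.*

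**Proof.** The measures $\mu_v$ always have equal total mass, and each round of Step 2 shrinks a support. So there are at most $\sum_v|C_v|$ rounds, and the coefficients $\alpha_t$ sum to 1. Let $E_t$ be the expected energy of layer $t$. For the optimal $\mu$ of Step 1, Lemma 3.4 gives
$$\sum_t\alpha_tE_t\le R\,L(\mu)\le R\,\mathrm{cost}_R(x).$$
This proves the bound on the energy.

For Step 1, note that the set $\{c:q_{jv}(c)/R>\theta_v\}$ is constant on each of at most $|C_v|+1$ intervals of thresholds. Given $\mu$, independence lets us compute the probability that $v$ is the first maximizer in $L_j$ and that $\theta_v$ lies in a given interval. These probabilities define a linear function that is at most $L_j$ everywhere and equals it at $\mu$. Its coefficients have polynomial length, independently of $\mu$. The ellipsoid method [7] therefore minimizes $L$ exactly. The $\alpha_t$ also have polynomial length, since they solve a triangular linear system with one equation for a candidate eliminated in each round. □

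**Theorem 3.6.** *Q-MINSAT with literals of rank one, and in particular Q-MINSAT on qubits, has a heuristic with performance guarantee 2.*

**Proof.** Take $R=2$ and $C_v=\{P_{jv}:v\in S_j\}$, and combine Lemmas 3.1, 3.3 and 3.5. □

### 3.2. Literals of higher rank

**Theorem 3.7.** *Fix $d\ge3$ and $\varepsilon>0$. Q-MINSAT on particles of dimension $d$, with literals of arbitrary rank, has a heuristic with performance guarantee $d+\varepsilon$.*

**Proof.** Let $\varepsilon\le1$ be rational and put $R=d+\varepsilon$. By Observation 2.1 we may assume $OPT>0$. We supply the two ingredients of Lemma 3.5.

*Balanced distributions.* These are the optimal designs of Kiefer and Wolfowitz [12], computed as in [10]. Work in the span of $C$, of dimension $h\le d$, and let $\tau=\mathbb E_\nu|c\rangle\langle c|$. Start with $\nu$ uniform, so that $\det\tau$ is within a factor $|C|^h$ of its maximum. While some $c\in C$ has $g=\langle c|\tau^{-1}|c\rangle>h+\varepsilon$, replace $\tau$ by $(1-t)\tau+t|c\rangle\langle c|$, where $t=\varepsilon/(2h^2)$. The determinant is multiplied by
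$$(1-t)^{h-1}\big(1+t(g-1)\big)\ge1+\varepsilon t-h^2t^2=1+\frac{\varepsilon^2}{4h^2}.$$
So the process stops after polynomially many steps. Fact 2.2 then gives $|c\rangle\langle c|\preceq R\tau$ for all $c\in C$, and $\nu$ is $R$-balanced.

*Candidates.* By Observation 2.1 we can choose $\delta\le d^{-1/2}$ of polynomial length with $nW\delta\le\varepsilon\,OPT$. Take a set $Z$ of $O(d^2\log(1/\delta))$ complex floating-point numbers such that every $|z|\le1$ is within $(|z|+\delta)/(20d)$ of $Z$. At particle $v$, consider the linear forms given by the rows of $I$ and of the matrices $I-P_{jv}$. For any $d$ independent forms $f_1,\dots,f_d$ and any $z_1,\dots,z_d\in Z$, solve $f_a(y)=z_a$. Put the state of $y$ into $C_v$ if $y\ne0$. This gives polynomially many candidates.

Let $x$ be a unit vector at $v$, and put $t_f=|f(x)|+\delta$. Choose the $f_a$ to maximize $|\det(f_1/t_{f_1},\dots,f_d/t_{f_d})|$, and let $z_a$ approximate $f_a(x)$. By Cramer's rule, each $f/t_f$ is a combination of the $f_a/t_{f_a}$ with coefficients of modulus at most 1. Hence $|f(y-x)|\le t_f/20$ for every form $f$. It follows that
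$$\|y\|\ge\tfrac9{10},\qquad\|(I-P_{jv})y\|\le\tfrac1{20}\Big(21\sqrt{q_{jv}(x)}+\delta\sqrt d\Big).$$
Thus $q_{jv}(y/\|y\|)\le\frac32q_{jv}(x)+\delta\sqrt d$, and so $q_{jv}(y/\|y\|)/R\le q_{jv}(x)/2+\delta$.

Applying this to the factors of the state in Lemma 3.1 gives candidates with $\mathrm{cost}_R\le OPT+nW\delta$. The guarantee is $(d+\varepsilon)(1+\varepsilon)$, and we rescale $\varepsilon$. □

### 3.3. Tightness of approximation

Khot and Regev [11] proved under the UGC that, for fixed $d\ge2$ and $\varepsilon>0$, the minimum weight of a vertex cover of a $d$-uniform hypergraph is NP-hard to approximate within $d-\varepsilon$. The reduction of Marathe and Ravi [15, Theorem 3.5] transfers this bound.

**Theorem 3.8.** *Assume the UGC. For fixed $d\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $OPT$ within $d-\varepsilon$ for Q-MINSAT on particles of dimension $d$.*

**Proof.** Give each hyperedge $e$ a particle with basis $\{|u\rangle:u\in e\}$. Give each nonisolated vertex $u$ a clause of the same weight, with $P_{ue}=|u\rangle\langle u|$ replaced by its complement $I-|u\rangle\langle u|$ for each $e\ni u$, so that the literal is true exactly on $|u\rangle$. Then $H$ is diagonal. A basis state selects one vertex of each hyperedge, and its energy is the weight of the selected vertices. So $OPT$ is the minimum weight of a cover. □

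**Proposition 3.9.** *Estimating $OPT$ to inverse polynomial accuracy is QMA-hard, even on qubits with at most two literals per clause.*

**Proof.** The corresponding problem for 2-local qubit Hamiltonians is QMA-hard [9]. Expand such a Hamiltonian into terms $c\sigma$, where $\sigma$ is a product of $s\in\{1,2\}$ Pauli operators. The eigenspace on which $c\sigma=-|c|$ is spanned by $s$ orthogonal product states, with projectors $P_1,\dots,P_s$. Then
$$c\sigma=2|c|\sum_{a=1}^s(I-P_a)-(2s-1)|c|I.$$
So the Hamiltonian is a Q-MINSAT instance up to a known shift. □

### 3.4. Q-MINSAT with entangled clauses

In this subsection $P_j=|\psi_j\rangle\langle\psi_j|$, where $\psi_j$ is an arbitrary unit vector on $S_j$, given by its list of amplitudes. A *block state* is a tensor product over a partition of $V$ in which each part is a single particle or lies inside some $S_j$. Clauses of zero weight or empty support contribute nothing and are discarded whenever they arise.

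For clauses $i$ and $j$, put $A=S_i\setminus S_j$, $B=S_i\cap S_j$ and $C=S_j\setminus S_i$. Let $\rho_i,\rho_j$ be the reduced states of $\psi_i,\psi_j$ on $B$, and let
$$\eta_{ij}=\eta_{ji}=1-\operatorname{tr}(\rho_i\rho_j).$$
For a classical formula, $\eta$ is the adjacency matrix of the auxiliary graph of [15].

Let $M$ be the map $z\mapsto\langle\psi_j|(\psi_i\otimes z)$ from vectors on $C$ to vectors on $A$. It is a product of two matrices of Frobenius norm 1, so its singular values $s_1\ge s_2\ge\cdots$ satisfy $\sum_as_a\le1$. Also $\sum_as_a^2=1-\eta_{ij}$. This sum of squares is at most $s_1$, and at most $s_a^2+(1-s_a)^2$ for each $a$. Hence
$$s_1\ge1-\eta_{ij},\qquad2s_a(1-s_a)\le\eta_{ij}.\tag{1}$$

Put $N_{ij}=M^\dagger M=\langle\psi_i|P_j|\psi_i\rangle$. Fixing $S_i$ in the state $\psi_i$ turns $H$ into $\ell_iI+H^{(i)}$, where
$$\ell_i=\sum_jw_j\eta_{ij},\qquad H^{(i)}=\sum_jw_j\big((\operatorname{tr}N_{ij})I-N_{ij}\big).$$
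Diagonalizing each $N_{ij}$ shows that $H^{(i)}$ is again an instance, with supports $S_j\setminus S_i$.

**Lemma 3.10.** *Let $\Psi$ be a unit eigenvector of $H$ with eigenvalue $E=OPT(H)$. Put $p_i=\|P_i\Psi\|^2$ and $D_i=\langle\Psi|P_i(H-E)P_i|\Psi\rangle\ge0$.*

(a) *If $p_i>0$, then $\ell_i+OPT(H^{(i)})\le E+D_i/p_i$.*

(b) $\sum_iw_iD_i\le\frac12\sum_iw_ip_i\ell_i$.

**Proof.** For (a), use $P_i\Psi/\sqrt{p_i}$ as a trial state. For (b), the equation $\sum_jw_jP_j\Psi=(W-E)\Psi$ gives
$$D_i=\sum_jw_jD_{ij},\qquad D_{ij}=\operatorname{Re}\langle P_j\Psi,P_i\Psi\rangle-\|P_jP_i\Psi\|^2.$$
Let $x_a$ be the norm of the component of $\langle\psi_i|\Psi\rangle$ along the $a$th right singular vector of $M$. Let $y_a$ be the norm of the component of $\langle\psi_j|\Psi\rangle$ along the $a$th left singular vector. By (1),
$$D_{ij}+D_{ji}\le\sum_a\big(2s_ax_ay_a-s_a^2(x_a^2+y_a^2)\big)\le\sum_as_a(1-s_a)(x_a^2+y_a^2)\le\frac{\eta_{ij}}2(p_i+p_j).$$
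Multiply by $w_iw_j$ and sum. □

**Theorem 3.11.** *Every instance with entangled clauses has a block state of energy at most $2\,OPT$.*

**Proof.** We use induction on the number of particles; an instance without clauses is trivial. Since $\sum_iw_ip_i=W-E>0$, Lemma 3.10(b) gives an $i$ with $p_i>0$ and $D_i/p_i\le\ell_i/2$. By part (a), $OPT(H^{(i)})\le E-\ell_i/2$. The product of $\psi_i$ with the block state for $H^{(i)}$ has energy at most $\ell_i+2(E-\ell_i/2)=2E$. □

This choice of $i$ depends on an optimal state. The algorithm of Fig. 2 chooses at random instead, like the classical greedy algorithms of [13,20]. To limit the damage from bad choices, it discounts conflicting clauses heavily. Let $t_{ij}=\min(1,\frac{32}3\eta_{ij})$, and let $\Gamma_{ij}$ be the projector onto one top eigenvector of $N_{ij}$.

> **Greedy-Q-MINSAT**
>
> *Step 1.* Choose a clause $i$ with probability proportional to its current weight, and fix $S_i$ in the state $\psi_i$.
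>
> *Step 2.* Replace each clause $j$ by the clause on $S_j\setminus S_i$ with projector $\Gamma_{ij}$ and weight $(1-t_{ij})w_j$.
>
> *Step 3.* If a clause remains, return to Step 1. Otherwise fix the remaining particles arbitrarily.

Fig. 2. The algorithm for entangled clauses.

**Lemma 3.12.** *If $\eta=\eta_{ij}\le3/32$, then on $B\cup C$,*
$$T:=\frac{I-\rho_i}2\otimes I+4\,\frac{I+\rho_i}2\otimes(I-\Gamma_{ij})\preceq4(I-P_j)+8\eta I.$$

**Proof.** We must show that $P_j\preceq Z$, where $Z=(1+2\eta)I-T/4$. Measure the commuting operators $\rho_i$ and $\Gamma_{ij}$ in the state $\psi_j$, with outcomes $y\in[0,1]$ and $z\in\{0,1\}$. Then $\mathbb Ey=1-\eta$ and $\mathbb E\,yz=s_1^2\le1-\eta$. By (1),
$$\mathbb E\,y(1-z)=\sum_{a\ge2}s_a^2\le(1-s_1)^2\le\frac{\eta^2}{4s_1^2}\le\frac23\eta^2.$$
The value of $Z$ is $1-\frac18(1-y)+2\eta$ if $z=1$, and $\frac38(1-y)+2\eta$ if $z=0$.

If $\eta=0$, then $Z\succeq0$ and $Z\psi_j=\psi_j$, which suffices. Otherwise, convexity in $y$ gives
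$$\frac1Z\le\frac{1-y}{3/8+2\eta}+\frac{yz}{1+2\eta}+\frac{y(1-z)}{2\eta}.$$
Consequently
$$\langle\psi_j|Z^{-1}|\psi_j\rangle\le\frac{8\eta}{3+16\eta}+\frac{1-\eta}{1+2\eta}+\frac\eta3=1-\eta\Big(\frac{1+32\eta}{3+22\eta+32\eta^2}-\frac13\Big)\le1,$$
and Fact 2.2 applies. □

**Theorem 3.13.** *Greedy-Q-MINSAT outputs a block state of expected energy at most $32\,OPT$. It uses polynomially many real arithmetic operations and eigenvector computations.*

**Proof.** There are at most $m$ rounds, because the chosen clause disappears. By (1), $s_1^2\ge1-t_{ij}$, so
$$w_j(I-N_{ij})\preceq t_{ij}w_jI+(1-t_{ij})w_j(I-\Gamma_{ij}).$$
The final energy is therefore at most the sum, over all rounds, of the *losses* $\sum_jt_{ij}w_j$.

For a set $J$ of clauses, let $H_J$ be the corresponding subinstance and $\bar J$ the complement of $J$. Define
$$\Theta(H)=\min_J\big(w(\bar J)+4\,OPT(H_J)\big),$$
so that $0\le\Theta(H)\le4\,OPT(H)$. Let $\Delta_i$ be the decrease of $\Theta$ in a round in which $i$ is chosen. We claim that
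$$\sum_iw_i\Delta_i\ge\frac18\sum_{i,j}w_iw_jt_{ij}.\tag{2}$$
Given (2), the expected loss in each round is at most 8 times the expected decrease of $\Theta$, and the theorem follows.

Fix a minimizing $J$ and an optimal state $\Psi$ of $H_J$. Every $j\in J$ has $p_j\ge3/4$, since otherwise removing $j$ from $J$ would lower the minimum. For sets $X,Y$ of clauses, write $t(X,Y)=\sum_{i\in X,j\in Y}w_iw_jt_{ij}$.

Suppose first that $i\in J$, and keep the same $J$ after the round. The new subinstance on $J$ is at most $(H_J)^{(i)}$ as an operator. Lemma 3.10(a), applied to $H_J$, gives
$$\Delta_i\ge\sum_{j\in\bar J}w_jt_{ij}+4\Big(\sum_{j\in J}w_j\eta_{ij}-\frac43D_i\Big).$$
By Lemma 3.10(b),
$$\sum_{i\in J}w_i\Delta_i\ge t(J,\bar J)+\frac43\sum_{i,j\in J}w_iw_j\eta_{ij}\ge t(J,\bar J)+\frac18t(J,J).\tag{3}$$

Now suppose that $i\in\bar J$. Adjoin to $\Psi$ a copy of the particles of $S_i$ in the state $\psi_i$. For each $v\in S_i$, measure the operator that swaps $v$ with its copy, as in the product test [8]. Say that $j\in J$ *passes* if the product of the outcomes on $S_i\cap S_j$ is $+1$. On the original particles, this event is represented by $(I+\rho_i)/2$.

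To bound the new value of $\Theta$, use the passing clauses as the new $J$, and use the conditional state of $V\setminus S_i$ as a trial state. On average, a clause $j\in J$ contributes $(1-t_{ij})w_j\langle\Psi|T|\Psi\rangle$. This is at most $w_j\big(4(1-p_j)+\frac34t_{ij}\big)$, trivially if $t_{ij}=1$ and by Lemma 3.12 otherwise. Hence
$$\sum_{i\in\bar J}w_i\Delta_i\ge t(\bar J,\bar J)-\frac34t(\bar J,J).\tag{4}$$
Since $t$ is symmetric, adding (3) and (4) gives (2). □

We do not know whether the factor 2 of Theorem 3.11 can be attained in polynomial time.

### 3.5. Transverse vertex cover

The following problem is from [17, Definition 3].

**Transverse vertex cover (TVC).**

*Instance:* A graph with a qubit at each vertex $i$, weights $c_i\ge0$, and one-qubit rank-one projectors $\phi_i$ with $a_i:=\langle1|\phi_i|1\rangle\ge1/2$.

*Required:* Minimize $\sum_ic_i\langle\phi_i\rangle$ over *feasible* states, namely those in which no edge has positive probability of being in $|00\rangle$.

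Taking $\phi_i=|1\rangle\langle1|$ gives vertex cover, so a guarantee of $2-\varepsilon$ is NP-hard under the UGC. The algorithm of [17] treats one edge at a time. We use a vertex together with its neighbors, which is also the support of a clause in the Horn reduction of [15, Theorem 3.9].

Put $w_i=c_ia_i$ and $K_i=I-\phi_i/a_i$, so that the energy is $\sum_iw_i(1-\langle K_i\rangle)$. With $\kappa_i^2=(1-a_i)/a_i\le1$, the eigenvalues of $K_i$ are $1$ and $-\kappa_i^2$, and
$$\langle1|K_i|1\rangle=0,\qquad\langle0|K_i|0\rangle=1-\kappa_i^2,\qquad|\langle0|K_i|1\rangle|=\kappa_i.$$
For $k\ge1$, let $\gamma_k=1/(1+\sqrt{1+k^2})$.

**Lemma 3.14.** *Let $U$ be the average of $k$ independent uniform signs, and let $\lambda=1+\gamma_k$. Then $\mathbb E(\lambda-U)^{-1}\le\lambda$.*

**Proof.** By symmetry, the claim is that $\mathbb E(\lambda^2-U^2)^{-1}\le1$. For $k=1$ this is an equality. For $k=2,\dots,8$, evaluating the binomial sum gives the following values, rounded up.

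| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| value | .993 | .991 | .979 | .966 | .956 | .949 | .945 |

Let $k\ge9$ and $b=\lambda^2(\lambda^2-1)$. From $\gamma_k\ge1/(k+9/8)$ we get $b\ge2\gamma_k(1+2\gamma_k)\ge2/k$. For $y\in[0,1]$,
$$\frac1{\lambda^2-y}\le\frac1{\lambda^2}+\frac1{\lambda^4}\Big(y+y^2+\frac{y^3}b\Big).$$
So it suffices to show that $\mathbb EU^2+\mathbb EU^4+\frac k2\mathbb EU^6\le2/k$. The three moments are $1/k$, $(3k-2)/k^3$ and $(15k^2-30k+16)/k^5$. The inequality becomes $21k^2-34k+16\le2k^3$, which holds for $k\ge9$. □

**Lemma 3.15.** *Let $D$ be a set of $k\ge1$ neighbors of $i$. In every feasible state, the numbers $g_j=\langle K_j\rangle$ satisfy*
$$g_i+\frac1k\sum_{j\in D}g_j\le1+\gamma_k.\tag{5}$$

**Proof.** Put $\lambda=1+\gamma_k$ and $Y=\frac1k\sum_{j\in D}K_j$. Measuring the $K_j$ in the state $|1^D\rangle$ gives independent outcomes in $[-1,1]$ with mean zero. Replacing them by uniform signs cannot decrease the expectation of a convex function. So Lemma 3.14 gives $\langle1^D|(\lambda I-Y)^{-1}|1^D\rangle\le\lambda$. By Fact 2.2,
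$$Y\preceq\lambda I-\lambda^{-1}|1^D\rangle\langle1^D|.$$

It suffices to treat pure states. A feasible one has the form $|0\rangle_i|1^D\rangle\xi+|1\rangle_i\Phi$, with $\|\xi\|^2+\|\Phi\|^2=1$. Put $\zeta=\langle1^D|\Phi\rangle$. Since $\langle1^D|Y|1^D\rangle=0$, the left side of (5) is at most
$$(1-\kappa_i^2)\|\xi\|^2+2\kappa_i\|\xi\|\|\zeta\|+\lambda\|\Phi\|^2-\frac{\|\zeta\|^2}\lambda\le(1-\kappa_i^2+\lambda\kappa_i^2)\|\xi\|^2+\lambda\|\Phi\|^2\le\lambda.\quad\square$$

**Theorem 3.16.** *For every fixed $\varepsilon>0$, TVC has a heuristic with performance guarantee $2+\varepsilon$. Its output is a feasible product state.*

**Proof.** Set the vertices of weight zero to $|1\rangle$ and delete them. We may assume that an edge remains, since otherwise energy zero is immediate. We first ignore numerical precision.

Minimize $\sum_iw_i(1-g_i)$ over $g\in[-1,1]^V$, subject to all the constraints (5). A violated constraint can be found by sorting each neighborhood, so the ellipsoid method applies. By Lemma 3.15, the value of this linear program is at most $OPT$.

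Put $x_i=2g_i-1$. Keep only the vertices with $x_i>0$, and give them the numbers $r_i=\sqrt{x_i}$. Suppose that $i$ has $k\ge1$ neighbors in this subgraph, and let $\bar x$ be the average of their values $x_j$. Then $x_i+\bar x\le2\gamma_k$ by (5). The matrix $\begin{pmatrix}1&k/2\\k/2&0\end{pmatrix}$ has top eigenvalue $1/(2\gamma_k)$. Writing $r(N[i])$ for the sum of $r$ over $i$ and its neighbors, we get
$$r_i\,r(N[i])\le x_i+k\sqrt{x_i\bar x}\le\frac{x_i+\bar x}{2\gamma_k}\le1.\tag{6}$$
The bound $r_i\,r(N[i])\le1$ also holds for $k=0$, and it survives the deletion of vertices.

We now use a greedy rule of Caro–Wei type (cf. [19]). Repeatedly select a vertex $i$ that maximizes $w_i/r(N[i])$ in the current subgraph, and delete $N[i]$. At that moment, by (6),
$$w_i=\sum_{j\in N[i]}r_j\frac{w_i}{r(N[i])}\ge\sum_{j\in N[i]}r_j\frac{w_j}{r(N[j])}\ge\sum_{j\in N[i]}w_jx_j.$$
So the selected vertices form an independent set of weight at least $\sum_{j\in V}w_jx_j$. Put each selected qubit in the null state of $\phi_i$, and every other qubit in $|1\rangle$. This state is feasible, and its energy is at most
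$$\sum_jw_j(1-x_j)=2\sum_jw_j(1-g_j)\le2\,OPT.$$

Finally, round each $\gamma_k$ up, and compute each $r_i$, with relative error at most $\delta$. The energy bound increases by $O(\delta)\sum_iw_i$. Constraint (5) for one edge gives $OPT\ge(2-\sqrt2)\min_iw_i$. Hence a $\delta$ of polynomial length makes the increase at most $\varepsilon\,OPT$. □
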